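# Universal quantile prediction for spatial processes: necessary and sufficient conditions on the sampling design

Claude

*Autonomous unpublished manuscript*

**Abstract.** One realization of a stationary random field is observed on a countable subset of $\mathbb R^N$. We determine the designs on which the conditional quantiles at an unobserved site, given all the observations, can be learned without a model. This is possible if and only if every finite set of observed sites, together with the target, has an approximate translate in the design. One estimator then converges almost surely for all fields with a prescribed modulus of continuity, without mixing, ergodicity, Markov, density or moment assumptions. Otherwise the quantiles are not identifiable, even for smooth fields with finite range of dependence. For separated designs we also find the exact, stronger condition needed when no modulus is prescribed.

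## 1. Introduction

Let $\xi=(\xi_s)_{s\in\mathbb R^N}$ be a real-valued, strictly stationary random field of unknown law. Let $\mathcal O\subset\mathbb R^N\setminus\{0\}$ be a countably infinite set of sites, called the design. At stage $n$ we observe $\xi_{\mathcal O_n}=(\xi_s)_{s\in\mathcal O_n}$, where the nonempty finite sets $\mathcal O_n$ increase to $\mathcal O$. The value to be predicted is $\xi_0$. For $p\in(0,1)$, put
$$F(y|\mathcal O)=P(\xi_0\le y\mid\xi_{\mathcal O}),\qquad \underline\mu_p=\inf\{y:F(y|\mathcal O)\ge p\},\qquad \overline\mu_p=\inf\{y:F(y|\mathcal O)>p\}.$$
An estimator is a sequence of Borel functions of $\xi_{\mathcal O_n}$. It is *consistent* if its distance to $[\underline\mu_p,\overline\mu_p]$ tends to zero in probability, and *strongly consistent* if it does so almost surely.

For time series, with $\mathcal O=\{-1,-2,\dots\}$, the problem is solved. Ornstein [13] estimated the conditional law almost surely for every finite-valued stationary ergodic sequence. Algoet [1] and Morvai, Yakowitz and Györfi [12] treated real values.

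Spatial results are more restrictive. The kernel predictors of Biau and Cadre [3] and of Dabo-Niang and Thiam [7] condition on a fixed vicinity, which is justified by a Markov property. They also require a lattice, smooth densities and mixing rates; see Hallin, Lu and Yu [10] for local linear quantiles. Gupta and Hidalgo [9] estimate the best linear predictor on a lattice. Cohen, Merhav and Weissman [6] give universal schemes for the loss averaged along a scan of a full array. For sites that become dense, Mao, Martin and Reich [11] obtain model-free prediction intervals and Sigrist [15] proves consistency for a class of neural models.

We ask on which designs the theorem of Ornstein and Algoet has a spatial counterpart. Theorems 1 and 2 answer this for every countable design, when a modulus of continuity is prescribed. The condition only asks that each finite configuration be approximately reproduced *once*. It covers half-planes, infill designs, Poisson designs and some arbitrarily sparse sets. Theorems 3 and 4 give the answer for separated designs and all continuous fields: observed sites must then be reproduced exactly, and the target only approximately. On $\mathbb Z^N$ the two conditions coincide and stationarity is the only assumption on the field. To our knowledge, no characterization of this kind has been published.

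Section 2 defines the estimator. Section 3 states the hypotheses and results, and Section 4 applies them to particular designs. All proofs are in Section 5.

## 2. Nonparametric estimator of the conditional quantile

For a nonempty finite set $\mathcal V\subset\mathcal O$, write $\mathcal V^0=\mathcal V\cup\{0\}$. A *ladder* for $\mathcal V$, of length $L$ and precision $\varepsilon$, consists of points $t_0,\dots,t_L\in\mathbb R^N$ and maps
$$h_a:D_a\to\mathcal O,\qquad D_a=\mathcal V\cup\bigcup_{0\le b<a}(\mathcal V^0+t_b-t_a),\qquad 0\le a\le L,$$
such that $|h_a(x)-x|\le\varepsilon$ on $D_a$ and $h_a(v)=v$ on $\mathcal V$. The ladder is *injective* if every $h_a$ is injective. It is *rigid* if $h_a$ fixes every point of $\mathcal V+t_b-t_a$ for all $b<a$.

A *modulus* is a nondecreasing function $w$ on $(0,1]$ with $w(u)\ge u$ and $w(0+)=0$. Fix one, and start from $\mathcal V_1=\mathcal O_1$. Given $\mathcal V_k$, set
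$$L_k=2^k(k2^{k+1}+1)^{\#\mathcal V_k},$$
and choose $\varepsilon_k>0$ such that
$$4^k(L_k+1)(\#\mathcal V_k+1)\,w(\varepsilon_k)\le1.\tag{1}$$
Choose a ladder for $\mathcal V_k$ of length $L_k$ and precision $\varepsilon_k$; the hypotheses of Section 3 will ensure that one exists. Then put
$$\mathcal V_{k+1}=\mathcal O_{k+1}\cup\bigcup_a h_a(D_a).$$
These objects do not depend on the data. We omit the index $k$ from $t_a$, $h_a$ and $D_a$.

Let $U$ be uniform on $[0,1]$ and $A_k$ uniform on $\{0,\dots,L_k\}$, all independent of each other and of $\xi$. Let $q_k(y)$ be the projection of $U+2^{-k}\lfloor2^k(y-U)\rfloor$ on $[U-k,U+k]$. Given $U$, this quantizer takes $k2^{k+1}+1$ values, and $q_k\circ q_{k+1}=q_k$.

Write $a=A_k$. For a vector $z=(z_x)_{x\in D_a}$, find the largest $b<a$ such that
$$q_k(z_{v+t_b-t_a})=q_k(z_v)\qquad\text{for all }v\in\mathcal V_k.\tag{2}$$
Set $H_k(z)=q_k(z_{t_b-t_a})$, or $H_k(z)=0$ if there is no such $b$. Define
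$$Z_k=H_k\big((\xi_{h_a(x)})_{x\in D_a}\big).$$
Thus $Z_k$ is the value observed at a copy of the target whose surroundings resemble those of the target.

Let $K_n=\max\{k:\mathcal V_{k+1}\subset\mathcal O_n\}$, which tends to infinity. The estimators are
$$F_n(y)=\frac1{K_n}\sum_{k=1}^{K_n}P'(Z_k\le y),\qquad \mu_{p,n}=\inf\{y:F_n(y)\ge p\},$$
where $P'$ integrates over $U$ and the $A_k$ with the data fixed. They are nonrandomized functions of $\xi_{\mathcal O_n}$. For the finitely many $n$ at which $K_n$ is undefined, use the point mass at zero.

Averaging one matched response per stage, and analysing the average by martingales, is the idea of [12]. There, matches come from recurrence times of the shift, which a general design does not provide. We use the differences $t_b-t_a$ instead, as in the classical proof that difference sets are sets of recurrence [8].

## 3. Main results

Let $\mathcal P_w$ be the class of fields $\xi_s=\zeta_s+e_s$, where $\zeta$ is stationary and, for some unknown $C$,
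$$E\min(1,|\zeta_s-\zeta_0|)\le Cw(|s|),\qquad 0<|s|\le1.$$
The errors $e_s$ are i.i.d., independent of $\zeta$, and have an arbitrary law; they may vanish. With $w(u)=1/\log(e/u)$, this single class contains all stationary fields that are Hölder continuous in mean, of any exponent, with or without a nugget effect.

Let $\mathcal P_c$ be the class of all stationary fields with continuous paths. A field has *range* $\delta$ if its restrictions to any two sets at distance at least $\delta$ are independent. A design is *separated* if the distances between its sites are bounded away from zero.

We consider the following hypotheses.

**(A1)** For every finite $\mathcal V\subset\mathcal O$ and $\varepsilon>0$, there is $t\in\mathbb R^N$ with $\operatorname{dist}(v+t,\mathcal O)<\varepsilon$ for all $v\in\mathcal V^0$.

**(A2)** For every finite $\mathcal V\subset\mathcal O$ and $\varepsilon>0$, there is $t\in\mathbb R^N$ with $\mathcal V+t\subset\mathcal O$ and $\operatorname{dist}(t,\mathcal O)<\varepsilon$.

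**(A3)** Every finite subset of $\mathcal O\cup\{0\}$ has a translate contained in $\mathcal O$.

**Comments on the hypotheses.** We have (A3) $\Rightarrow$ (A2) $\Rightarrow$ (A1). None of them says how often copies must occur, so the design need not support a law of large numbers. In combinatorial language, (A3) says that $\mathcal O\cup\{0\}$ is finitely embeddable in $\mathcal O$ [5].

The first two theorems concern a prescribed modulus.

**Theorem 1.** *Assume (A1) and fix a modulus $w$. The construction of Section 2 can be carried out with injective ladders. For every $\xi\in\mathcal P_w$, almost surely, $F_n$ then converges weakly to $F(\cdot|\mathcal O)$.*

**Theorem 2.** *Suppose that (A1) fails, and let $p\in(0,1)$. There are two stationary fields $\xi^+,\xi^-$ on one probability space such that:*

1. *both have finite range and $C^\infty$ paths, and $E|\xi^\pm_s-\xi^\pm_0|\le C|s|$;*
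2. *$\xi^+_s=\xi^-_s$ for every $s\in\mathcal O$;*
3. *given these observations, $\xi_0^+$ and $\xi_0^-$ have smooth positive densities, and with positive probability their $p$-quantiles differ by more than $1/2$.*

The next two concern all continuous fields.

**Theorem 3.** *Assume (A2). The construction of Section 2 can be carried out with rigid ladders and $w(u)=u$. For every $\xi\in\mathcal P_c$, almost surely, $F_n$ then converges weakly to $F(\cdot|\mathcal O)$.*

**Theorem 4.** *Suppose that $\mathcal O$ is separated and (A2) fails. For every $p\in(0,1)$ and every estimator, there is a bounded field in $\mathcal P_c$, of finite range, for which the estimator is not consistent.*

**Corollary 1.** *Fix $p\in(0,1)$. An estimator that is strongly consistent for every field in the class exists:*

1. *for $\mathcal P_w$ and an arbitrary design, if and only if (A1) holds;*
2. *for $\mathcal P_c$ and a separated design, if and only if (A2) holds;*
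3. *for all stationary fields on $\mathbb Z^N$ and $\mathcal O\subset\mathbb Z^N$, if and only if (A3) holds.*

*In each case the condition remains necessary if one asks only for consistency in probability, and only for fields of finite range.*

Hence a mixing assumption alone does not enlarge the set of designs on which prediction is possible.

### 3.1. Prediction

We predict $\xi_0$ by $\mu_{1/2,n}$, and use $[\mu_{p_1,n},\mu_{p_2,n}]$ as a predictive interval. These are asymptotically as good as the predictions of a statistician who knows the law of the field.

**Corollary 2.** *In the setting of Theorem 1, of Theorem 3, or of a stationary field on $\mathbb Z^N$ under (A3), the following hold almost surely.*

1. *The Lévy distance between $F_n$ and $P(\xi_0\le\cdot\mid\xi_{\mathcal O_n})$ tends to zero.*
2. *If $F(\cdot|\mathcal O)$ is continuous, then for all $0<p_1<p_2<1$,*
$$P\big(\mu_{p_1,n}\le\xi_0\le\mu_{p_2,n}\mid\xi_{\mathcal O}\big)\longrightarrow p_2-p_1.$$

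## 4. A study of some designs

**Lattice regions.** A subset of $\mathbb Z^N\setminus\{0\}$ that contains arbitrarily large lattice cubes satisfies (A3). Examples are the punctured lattice, quadrants, half-spaces and, almost surely, their Bernoulli thinnings. So is the lexicographic past, obtained by enlarging the region used in the simulations of [7] around its next unobserved site.

**Sparse designs.** Let $b_1<b_2<\cdots$ be positive integers, and let $\mathcal O$ consist of the nonempty finite sums of distinct $b_j$. Translation by a sufficiently late $b_j$ proves (A3). The number of sites in $[0,x]$ can grow arbitrarily slowly.

**Periodic designs.** Let $\mathcal O$ be a union of $\ell$ cosets of a full-rank lattice. One site from each coset, together with the target, gives $\ell+1$ distinct classes. These cannot be translated arbitrarily close to $\ell$ classes, so (A1) fails. This covers prediction between the nodes of a regular grid.

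**Adding a site.** The design $2\mathbb Z\setminus\{0\}$ satisfies (A3). After the site $1$ is added, $\{0,1,2\}$ has no copy. The new observation may be informative, but how to use it cannot be learned.

**Infill designs.** If $0$ is a limit point of $\mathcal O$, then (A2) holds with $t=0$.

**Poisson designs.** Almost every realization of a homogeneous Poisson process contains arbitrarily accurate copies of every finite set. This follows from the Borel–Cantelli lemma applied to rational configurations. Hence (A1) holds, and the exceptional set of designs does not depend on the field.

**Jittered grids.** Let $\mathcal O=\{z+J_z:z\in\mathbb Z^N\setminus\{0\}\}$, with the $J_z$ independent and uniform on the centred ball of radius $1/4$. This design is separated. Almost surely it satisfies (A1), by the Borel–Cantelli lemma applied to disjoint integer translates. Almost surely its nonzero differences are all distinct, so (A2) fails for any two-point $\mathcal V$. Prediction is therefore possible for each prescribed modulus, but no estimator works for all moduli.

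Our results concern what can be learned at all. As in [12], the estimator needs very large samples, and we claim no rate. We leave open the exact condition for $\mathcal P_c$ on designs that are not separated.

## 5. Appendix

We use the following form of martingale convergence [4, Theorem 2]. If $\mathcal G_k\uparrow\mathcal G$ and uniformly bounded variables $V_k$ converge a.s. to $V$, then
$$E[V_k|\mathcal G_k]\to E[V|\mathcal G]\quad\text{a.s.}\tag{3}$$

**Lemma 1.** *For all $\mathcal V$, $L$ and $\varepsilon$, there is an injective ladder under (A1) and a rigid ladder under (A2). If $\mathcal O\subset\mathbb Z^N$ satisfies (A3), there is a ladder with $t_a\in\mathbb Z^N$ and every $h_a$ equal to the identity.*

**Proof of Lemma 1.** Start with $t_0=0$ and $h_0$ the identity on $\mathcal V$. If $t_a=t_{a-1}-u$, then
$$D_a=\mathcal V\cup\big((D_{a-1}\cup\{0\})+u\big).$$
At step $a$ we choose $u$ by applying the hypothesis to $\mathcal W=h_{a-1}(D_{a-1})$.

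Under (A2), take $u$ with $\mathcal W+u\subset\mathcal O$ and $\operatorname{dist}(u,\mathcal O)<\varepsilon$. Every point of $D_a$ is then within $\varepsilon$ of a site, and $\mathcal V+t_b-t_a\subset\mathcal W+u\subset\mathcal O$ for $b<a$. Let $h_a$ fix $D_a\cap\mathcal O$ and send each other point to a site within $\varepsilon$. Under (A3), do the same with $\mathcal W^0+u\subset\mathcal O$.

Now assume (A1). If $0\in\overline{\mathcal O}$, take all $t_a=0$, and let $h_a(0)$ be a site outside $\mathcal V$ within $\varepsilon$ of $0$.

Suppose that $0\notin\overline{\mathcal O}$. The sets
$$T(\mathcal W,\eta)=\{t:\operatorname{dist}(x+t,\mathcal O)\le\eta\text{ for all }x\in\mathcal W^0\},$$
with $\mathcal W\subset\mathcal O$ finite and $\eta>0$, are closed and have the finite intersection property. We claim that they are unbounded. Otherwise compactness gives a common point $t$, so that $(\mathcal O\cup\{0\})+t\subset\overline{\mathcal O}$. Then $t\ne0$ and $\overline{\mathcal O}+t\subset\overline{\mathcal O}$. All the points $t,2t,3t,\dots$ therefore lie in every $T(\mathcal W,\eta)$, a contradiction.

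Assume inductively that $0\notin D_{a-1}$, and that $h_{a-1}$ is injective and moves points by at most $(a-1)\varepsilon/L$. Extend it by $h_{a-1}(0)=0$. Choose $\eta\le\varepsilon/L$ smaller than half the least distance between points of $\mathcal W^0$. Take $u\in T(\mathcal W,\eta/2)$ so large that $(D_{a-1}\cup\{0\})+u$ is at distance more than $\varepsilon$ from $\mathcal V^0$. Let $h_a$ fix $\mathcal V$, and let $h_a(x+u)$ be a site within $\eta$ of $h_{a-1}(x)+u$. These sites are distinct and lie outside $\mathcal V$, which completes the induction. ∎

**Lemma 2.** *Let $(X_s,V_s)$ be a stationary field, where $X_s$ takes at most $M$ values and $0\le V_s\le1$. Let $t_0,\dots,t_L$ be arbitrary, and let $A$ be independent of the field and uniform on $\{0,\dots,L\}$. Let $b$ be the largest index below $A$ with $X_{t_b-t_A}=X_0$, and let $\mathcal N$ be the event that there is none. Put $\widetilde V=V_{t_b-t_A}$ outside $\mathcal N$ and $\widetilde V=0$ on $\mathcal N$. Then*
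$$P(\mathcal N)\le\frac M{L+1},\qquad 0\le E[V_0-\widetilde V\mid X_0]\le P(\mathcal N\mid X_0).$$

**Proof of Lemma 2.** Fix a value $x$, and let $a_1<\dots<a_\ell$ be the indices $a$ with $X_{t_a}=x$. On $\{A=a\}$, translate the field by $t_a$, and then sum over $a$. Stationarity gives
$$(L+1)P(\mathcal N,\,X_0=x)=P(\ell\ge1),$$
$$(L+1)E\big[(V_0-\widetilde V)1_{\{X_0=x\}}\big]=E\Big[\sum_{i=1}^{\ell}V_{t_{a_i}}-\sum_{i=2}^{\ell}V_{t_{a_{i-1}}}\Big]=E\big[V_{t_{a_\ell}}1_{\{\ell\ge1\}}\big].$$
Summing the first identity over $x$ bounds $P(\mathcal N)$. Comparing the two identities gives the other inequalities. ∎

**Proof of Theorems 1 and 3.** Lemma 1 provides the ladders. Put
$$\mathcal G_k=\sigma\big(U,\ A_1,\dots,A_{k-1},\ q_k(\xi_v):v\in\mathcal V_k\big).$$
These $\sigma$-fields increase to $\sigma(U,(A_k)_k,\xi_{\mathcal O})$, and $Z_k$ is $\mathcal G_{k+1}$-measurable. Fix a continuous $\varphi:\mathbb R\to[0,1]$, and write $m_\varphi=E[\varphi(\xi_0)|\xi_{\mathcal O}]$. We first prove that
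$$E[\varphi(Z_k)|\mathcal G_k]\to m_\varphi\quad\text{a.s.}\tag{4}$$

*Step 1: unperturbed sites.* Let $Z_k^\circ=H_k((\xi_x)_{x\in D_a})$, where $a=A_k$. Condition on $U,A_1,\dots,A_{k-1}$, and apply Lemma 2 with
$$X_s=(q_k(\xi_{s+v}))_{v\in\mathcal V_k},\qquad V_s=\varphi(q_k(\xi_s)).$$
Writing $\mathcal N_k$ for the event of no match, we have $\varphi(Z_k^\circ)=\widetilde V+\varphi(0)1_{\mathcal N_k}$. Hence
$$\big|E[\varphi(Z_k^\circ)|\mathcal G_k]-E[\varphi(q_k(\xi_0))|\mathcal G_k]\big|\le P(\mathcal N_k|\mathcal G_k).$$
The right side has mean at most $2^{-k}$, so it tends to zero a.s. Since $q_k(\xi_0)\to\xi_0$, (3) gives (4) with $Z_k^\circ$ in place of $Z_k$.

*Step 2: injective ladders and $\xi\in\mathcal P_w$.* For $x\in D_a$, put $\xi_x^*=\zeta_x+e_{h_a(x)}$, and let $Z_k^*=H_k(\xi^*)$. Given $U,A_1,\dots,A_k$, the vector $\xi^*$ has the law of $(\xi_x)_{x\in D_a}$, because $h_a$ is injective. It also equals $\xi$ on $\mathcal V_k$. Therefore
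$$E[\varphi(Z_k^*)|\mathcal G_k]=E[\varphi(Z_k^\circ)|\mathcal G_k].$$

For fixed $y,y'$, the random offset $U$ gives
$$P'\big(q_k(y)\ne q_k(y')\big)\le2^k\min(1,|y-y'|).$$
Moreover $\xi^*_x-\xi_{h_a(x)}=\zeta_x-\zeta_{h_a(x)}$, and $H_k$ uses only quantized values. A union bound over $D_a$ and (1) yield
$$P(Z_k\ne Z_k^*)\le(L_k+1)(\#\mathcal V_k+1)2^kCw(\varepsilon_k)\le C2^{-k}.$$
Thus $P(Z_k\ne Z_k^*|\mathcal G_k)\to0$ a.s., and (4) follows.

*Step 3: rigid ladders and $\xi\in\mathcal P_c$.* By rigidity, (2) selects the same index for $Z_k$ and $Z_k^\circ$. Let $\Delta_k$ be the finite set of all displacements $h_a(x)-x$ in the $k$th ladder, and put
$$V^{(k)}_s=\max_{u\in\Delta_k}\big|\varphi(q_k(\xi_{s+u}))-\varphi(q_k(\xi_s))\big|.$$
In the notation of Lemma 2, $|\varphi(Z_k)-\varphi(Z_k^\circ)|\le\widetilde V^{(k)}$. That lemma gives
$$E\big[|\varphi(Z_k)-\varphi(Z_k^\circ)|\,\big|\,\mathcal G_k\big]\le E[V_0^{(k)}|\mathcal G_k].$$
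The paths are continuous and $\varepsilon_k\to0$, so $V_0^{(k)}\to0$ a.s. Now (3) proves (4) in this case too.

*Step 4: averaging.* The variables $\varphi(Z_k)-E[\varphi(Z_k)|\mathcal G_k]$ are bounded martingale differences, so their averages tend to zero a.s. By (4),
$$\frac1K\sum_{k\le K}\varphi(Z_k)\to m_\varphi\quad\text{a.s.}$$
Integrate over $U$ and the $A_k$, using Fubini's theorem and dominated convergence. This gives $\int\varphi\,dF_n\to m_\varphi$ a.s. A countable convergence-determining family of functions $\varphi$ completes the proof. ∎

**Proof of Theorem 2.** We use Bernstein's classical example: uniform signs with a prescribed product become independent when any one of them is removed.

There are a nonempty finite $\mathcal V\subset\mathcal O$ and $\varepsilon>0$ such that, for each $u\in\mathbb R^N$, some $v\in\mathcal V^0$ has $\operatorname{dist}(u+v,\mathcal O)\ge\varepsilon$. Let $v(u)$ be the first such point in a fixed ordering. Taking $u=0$ shows that $\operatorname{dist}(0,\mathcal O)\ge\varepsilon$.

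Choose $\rho>0$ with $2\rho$ smaller than $\varepsilon$ and than all distances between points of $\mathcal V^0$. Let $\psi:\mathbb R^N\to[0,1]$ be smooth, equal to $1$ for $|x|\le\rho/2$ and to $0$ for $|x|\ge\rho$. Take a Poisson process $\Pi$ of intensity $\lambda\le1$. Independently for each $u\in\Pi$, draw signs $(\sigma^+_{u,v})_{v\in\mathcal V^0}$ uniformly subject to having product $+1$. Obtain $\sigma_u^-$ by reversing the sign indexed by $v(u)$. These are independent marks, uniform subject to having product $-1$. Define
$$\zeta^\pm_s=\sum_{u\in\Pi}\Big(\tfrac12\sigma^\pm_{u,0}\,\psi(s-u)+\sum_{v\in\mathcal V}\sigma^\pm_{u,v}\,\psi(s-u-v)\Big).$$
Each field is stationary, smooth and of finite range. Campbell's formula gives $E|\zeta_s^\pm-\zeta_0^\pm|\le C|s|$. The reversed terms vanish on $\mathcal O$, so the fields coincide there.

Let $\mathcal E=\{\zeta_v^+=1\text{ for all }v\in\mathcal V\}$. We claim that
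$$P(\zeta_0^\pm=\pm\tfrac12\mid\mathcal E)\to1\qquad\text{as }\lambda\to0.\tag{5}$$
Only Poisson points in a fixed centred ball $\Lambda$ affect the values on $\mathcal V^0$. The event $\mathcal E$ occurs if $\Lambda$ contains a single point $u$, with $|u|\le\rho/2$ and $\sigma^+_{u,v}=1$ on $\mathcal V$. Hence $P(\mathcal E)\ge c_0\lambda$ for some $c_0>0$. Two or more points fall in $\Lambda$ with probability $O(\lambda^2)$.

Suppose that $\mathcal E$ occurs with a single point $u\in\Lambda$. Its bumps have disjoint supports, and the one indexed by $0$ has height only $1/2$. So each $v\in\mathcal V$ satisfies $|v-u-g(v)|<\rho$ for some $g(v)\in\mathcal V$. By the choice of $\rho$, the map $g$ is injective, hence a permutation. Averaging over $v$ gives $|u|<\rho$. Thus $|v-g(v)|<2\rho$, and $g(v)=v$. It follows that $\psi(-u)=1$ and $\sigma^\pm_{u,v}=1$ on $\mathcal V$. The product constraint forces $\zeta_0^\pm=\pm1/2$, which proves (5).

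Let $G$ be the convolution of $\psi$ with an independent Gaussian white noise, and put $\xi^\pm=\zeta^\pm+\kappa G$ with $\kappa>0$. Assertions 1 and 2 hold. The field $G$ has range $2\rho$, so $G_0$ is independent of $(G_{\mathcal O},\zeta^\pm)$. The conditional laws of $\xi_0^\pm$ are therefore Gaussian convolutions, with smooth positive densities.

Let $\mathcal E_\kappa=\{|\xi_v^+-1|<\sqrt\kappa\text{ for all }v\in\mathcal V\}$. This event is observed, and $1_{\mathcal E_\kappa}\to1_{\mathcal E}$ a.s. as $\kappa\to0$. Put $\theta=\min(p,1-p)$. By (5), choosing first $\lambda$ and then $\kappa$ small gives
$$P(\pm\xi_0^\pm\le\tfrac14\mid\mathcal E_\kappa)<\theta/3$$
for both signs. By Markov's inequality, both probabilities $P(\pm\xi_0^\pm\le1/4\mid\xi^+_{\mathcal O})$ are below $\theta$ on an event of probability at least $P(\mathcal E_\kappa)/3>0$. On that event, one $p$-quantile exceeds $1/4$ and the other is below $-1/4$. ∎

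**Proof of Theorem 4.** We mislead the estimator at infinitely many stages, a strategy that goes back to Bailey [2] and Ryabko [14]. The main task is to build a dependence that appears on approximate copies of a configuration but is absent on the configuration itself.

Since (A2) fails, we can choose $v_1,\dots,v_m\in\mathcal O$, with $m\ge2$, and $r>0$ with the following properties. Distinct sites are at least $r$ apart, and $S=\bigcap_j(\mathcal O-v_j)$ is at distance at least $r$ from $\mathcal O$. Note that $0\in S$. Put $\mathcal X=\bigcup_j(\mathcal O-v_j)$. A point of $S$ belongs to each of the separated sets $\mathcal O-v_j$, so
$$\operatorname{dist}\big(t,\ \mathcal O\cup(\mathcal X\setminus\{t\})\big)\ge r\qquad\text{for all }t\in S.\tag{6}$$

*Step 1: three kinds of layers.* Let $\mathbb T$ be the complex unit circle with its uniform probability. A *$\delta$-field* is a stationary field with continuous paths and range $\delta$.

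Every positive continuous density on $\mathbb T^d$ is the marginal of a $\delta$-field. Indeed, take $d$ independent standardized smooth Gaussian moving averages of range $\delta$. Apply the normal distribution function, then the successive conditional quantile functions of the density on $[0,1]^d$, then $x\mapsto e^{2\pi ix}$. All these maps are continuous.

Put $c=2\cdot4^{-m}$, and define densities on $\mathbb T$ and $\mathbb T^m$ by
$$f(z)=1+\tfrac12\operatorname{Re}z,\qquad \nu(z_1,\dots,z_m)=\prod_jf(z_j)-c\operatorname{Re}(z_1\cdots z_m).$$
We have $\nu\ge2^{-m}-c>0$. Under $\nu$, every proper subvector has i.i.d. coordinates of density $f$. Computing Fourier coefficients shows that $z_1\cdots z_m$ is uniform under $\nu$, and has density $1+c\operatorname{Re}z$ under $f^{\otimes m}$.

Let $Y$ be an $r$-field with uniform marginal on $\mathbb T$. A *layer* is a field $W=(W^1,\dots,W^m)$ of one of the following kinds, where $\delta,\delta'\le r$.

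- **Blank.** The $W^j$ are independent uniform $r$-fields.
- **Active$(\delta)$.** Here $W^j=B^jR^j$ for $j<m$ and $W^m=B^mR^mY$. The fields $B^1,\dots,B^{m-1}$ are independent uniform $\delta$-fields, and $B^m=(B^1\cdots B^{m-1})^{-1}$. The $R^j$ are independent $r$-fields of marginal density $f$.
- **Decoy$(\delta,\delta')$.** The same formulas apply, except that $R=(R^1,\dots,R^m)$ is a $\delta'$-field of marginal density $\nu$.

The field $Y$ is common to all layers. The other ingredients are independent of $Y$ and across layers, and $B$ is independent of $R$.

In the last two cases, given $(Y_x,R_x)$, the vector $W_x$ is uniform among vectors with product $Y_xR_x^1\cdots R_x^m$. Consequently, the density of $(Y_x,W_x)$ at $(y,z)$ is
$$1\quad\text{(blank or decoy)},\qquad 1+c\operatorname{Re}(\bar y\,z_1\cdots z_m)\quad\text{(active)}.\tag{7}$$
In all three cases $W_x$ is uniform on $\mathbb T^m$.

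For a sequence of layers $W^k=(W^{k,1},\dots,W^{k,m})$, define the *record*
$$\mathcal R_n=\big(Y_s,\ W^{k,j}_{s-v_j}:\ s\in\mathcal O_n,\ k\ge1,\ j\le m\big).$$
Define $\mathcal R_\infty$ in the same way with $\mathcal O$. Let $d_n>0$ be the minimum of $r$ and the distances between distinct points of $\mathcal X_n=\bigcup_j(\mathcal O_n-v_j)$.

**Lemma 3.** *If no layer is active, then $Y_0$ is independent of $\mathcal R_\infty$. If no layer other than the $k$th is active, each of the following changes to the $k$th layer preserves the law of $\mathcal R_n$:*

*(a) from blank to active$(d_n)$;*

*(b) from active$(\delta)$ to decoy$(\delta,d_n)$.*

**Proof of Lemma 3.** All ingredients have range $r$. By (6), their values at $t\in S$ are independent of their values on $\mathcal O\cup(\mathcal X\setminus\{t\})$.

Take $t=0$. The only part of $\mathcal R_\infty$ that uses values at $0$ is $(W_0^k)_k$. If no layer is active, this part is independent of $Y_0$, by (7) and the conditional independence of the layers. This proves the first assertion.

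Put $S_n=\bigcap_j(\mathcal O_n-v_j)$. The record $\mathcal R_n$ splits into mutually independent parts: one block $(W_t^k)_k$ for each $t\in S_n$, and a remainder. When at most one layer is active, (7) shows that each block consists of i.i.d. uniform vectors. Neither change affects the law of a block.

At each $x\in\mathcal X_n\setminus S_n$, the remainder contains only a proper subvector of $W_x^k$. Given $Y$ the layers are independent, so it suffices to compare the conditional joint law of these subvectors.

In (a), the recorded coordinates of the blank layer are i.i.d. uniform, since its $j$th component is read on the $r$-separated set $\mathcal O_n-v_j$. For the active layer, the vectors $B_x$, $x\in\mathcal X_n$, are independent and their proper subvectors are uniform. Its recorded coordinates are therefore also i.i.d. uniform given $Y$.

In (b), the law of $B$ is unchanged. The coordinates of $R$ used in the remainder are i.i.d. of density $f$ in both cases. For the active layer this follows from separation. For the decoy it follows from the definition of $d_n$ and the marginals of $\nu$. ∎

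*Step 2: a real-valued field.* Let $\Gamma(l)=\{e^{i\alpha}:|\alpha|\le\pi l\}$. This arc has measure $l$, and the integral of $z$ over it is $\sin(\pi l)/\pi$. Choose $l<1-p$ so close to $1-p$ that
$$2\gamma:=2^{-m}\big(l-(1-p)\big)+c\,\pi^{-m-1}\sin(\pi l)>0.$$
Choose $\eta>0$ with $l+\eta<1-p$ and $m(m+1)\eta\le\gamma$.

Take continuous functions $g_k:\mathbb T\to[0,1]$ as follows. The function $g_0$ equals $1$ on $\Gamma(l)$ and $0$ outside $\Gamma(l+\eta)$. For $k\ge1$, $g_k$ equals $1$ on $\Gamma(1/2)$ and $0$ outside $\Gamma(1/2+2^{-k}\eta)$. To any sequence of layers, associate
$$\xi_s=g_0(Y_s)+\sum_{k\ge1}\sum_{j=1}^m4^{-m(k-1)-j}\,g_k(W^{k,j}_{s-v_j}).\tag{8}$$
The series converges uniformly and is at most $1/3$. Thus $\xi$ is bounded, stationary, continuous and of finite range. Also, $\xi_{\mathcal O_n}$ is a fixed function of $\mathcal R_n$.

If no layer is active, Lemma 3 gives $F(1/3|\mathcal O)\ge1-l-\eta>p$. Hence
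$$\overline\mu_p\le1/3\quad\text{a.s.}\tag{9}$$

Suppose instead that layer $k$ is active, and let $\mathcal E^*=\{W_0^k\in\Gamma(1/2)^m\}$. By (7),
$$E\big[(1_{\{Y_0\in\Gamma(l)\}}-(1-p))1_{\mathcal E^*}\big]=2\gamma.$$
With probability at least $1-m(m+1)\eta$, no argument in (8) at the sites $v_1,\dots,v_m$ lies between the two arcs defining its function. On that event each $\xi_{v_j}$ has base-four digits in $\{0,1\}$. Its digit number $m(k-1)+j$ indicates whether $W_0^{k,j}\in\Gamma(1/2)$.

There is therefore an observed event $\mathcal E$ with $P(\mathcal E\triangle\mathcal E^*)\le\gamma$. Since $Y_0\in\Gamma(l)$ implies $\xi_0\ge1$,
$$E\big[\big(P(\xi_0\ge1\mid\xi_{\mathcal O})-(1-p)\big)1_{\mathcal E}\big]\ge\gamma.$$
So $P(\xi_0\ge1\mid\xi_{\mathcal O})>1-p$ with probability at least $\gamma$, and
$$P(\underline\mu_p\ge1)\ge\gamma.\tag{10}$$
The constant $\gamma$ does not depend on $k$ or on the layers.

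*Step 3: the diagonal construction.* Suppose that $\widehat\mu_n$ is consistent for all fields (8). Set $n_0=1$. Given $n_0<\dots<n_{k-1}$, let $\xi^{[k]}$ have the following layers:

- layer $i<k$ is decoy$(d_{n_{i-1}},d_{n_i})$;
- layer $k$ is active$(d_{n_{k-1}})$;
- all later layers are blank.

By (10) and consistency, we can choose $n_k>n_{k-1}$ such that, under $\xi^{[k]}$,
$$P(\widehat\mu_{n_k}>2/3)\ge\gamma/2.\tag{11}$$
Apply Lemma 3(b) to layer $k$, and then Lemma 3(a) to layer $k+1$. This shows that $\xi^{[k]}$ and $\xi^{[k+1]}$ have the same law on $\mathcal O_{n_k}$. The same therefore holds for every $\xi^{[i]}$ with $i\ge k$.

Let $\xi^{[\infty]}$ use decoy$(d_{n_{i-1}},d_{n_i})$ in every layer $i$. If we share $Y$ and the common layers, then $\xi^{[i]}\to\xi^{[\infty]}$ uniformly. Thus $\xi^{[\infty]}$ also has the law of $\xi^{[k]}$ on $\mathcal O_{n_k}$, and satisfies (11) for every $k$. But it has no active layer, so (9) and consistency give $P(\widehat\mu_n>2/3)\to0$. This contradiction proves Theorem 4. ∎

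**Proof of Corollaries 1 and 2.** Weak convergence of $F_n$ to $F(\cdot|\mathcal O)$ implies
$$\underline\mu_p\le\liminf\mu_{p,n}\le\limsup\mu_{p,n}\le\overline\mu_p.\tag{12}$$
The fields of Theorem 2 belong to every $\mathcal P_w$, and no estimator is consistent for both. Parts 1 and 2 of Corollary 1 now follow from Theorems 1–4.

Let $\mathcal O\subset\mathbb Z^N$. Under (A3), the last assertion of Lemma 1 allows $Z_k=Z_k^\circ$. Steps 1 and 4 of the proof of Theorems 1 and 3 then apply to every stationary field on $\mathbb Z^N$. Conversely, (A1) with $\varepsilon<1/2$ implies (A3), on rounding $t$ to the nearest lattice point. If (A3) fails, we may therefore restrict the fields of Theorem 2 to $\mathbb Z^N$. This proves part 3. All the counterexamples have finite range and exclude consistency in probability.

By martingale convergence, $P(\xi_0\le\cdot\mid\xi_{\mathcal O_n})$ converges weakly to $F(\cdot|\mathcal O)$ a.s., which gives part 1 of Corollary 2. If $F(\cdot|\mathcal O)$ is continuous, it equals $p$ on $[\underline\mu_p,\overline\mu_p]$. Then (12) gives $F(\mu_{p,n}|\mathcal O)\to p$, and part 2 follows. ∎
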